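# Detecting Interaction in Multivariate Point Processes with Arbitrary Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence between event streams may reflect an interaction between events, or only a shared fluctuation in their rates. We study how well the two can be separated from one record, when the null hypothesis is that the streams are conditionally Poisson with completely arbitrary rates. An inequality for products over pairs of events turns any bounded non-negative definite kernel, including that of the smoothed wavelet periodogram, into a test that is valid at every scale and sample size. We then find the sharp boundary for detecting a stationary episode of unknown position, duration and scale in three asymptotic regimes. For weak interaction, and for interaction at coarse scales, it is given by the Whittle divergence of the part of the spectral matrix lying below shot noise. For rare, precisely timed pairs in two streams, it is one bit per pair. One multi-wavelet scan attains all three boundaries under cumulant and mild growth conditions, and matching lower bounds hold for Gauss–Poisson processes. In that model, weak coherence between two Poisson streams takes asymptotically twice as long to detect as it does with known constant rates. The tests remain valid, after a modification, for streams with a dead time and bounded rates.

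## 1 Introduction

Let $N$ be a $p$-dimensional point process observed on $(0,T]$. We write $x=(i,s)$ and $y=(j,t)$ for events, the first coordinate being the stream and the second the time. Suppose for the moment that $N$ is stationary with rates $\lambda_i>0$, and that distinct events have covariance density $\gamma(x,y)=\Gamma_{ij}(s-t)$. With $D=\operatorname{diag}(\lambda)$, the spectral matrix (Bartlett, 1963) and its normalized excess over the shot noise $D$ are

$$S(f)=D+\int\Gamma(u)e^{-\mathrm i2\pi fu}\,du,\qquad R(f)=D^{-1/2}S(f)D^{-1/2}-I .$$

For two streams that are each Poisson, the eigenvalues of $R(f)$ are $\pm\rho(f)$, where $\rho^2(f)$ is the coherence.

Cohen and Gibberd (2019) localize these quantities in time and scale with a temporally smoothed wavelet periodogram, and use it to find episodes of dependence in a single neural recording. Their significance levels are pointwise, assume stationarity, and rest on large-scale asymptotics that they caution against using where events are sparse. Stationarity is the most serious of these restrictions. A stimulus that modulates both rates produces coherence although no event affects any other (Brody, 1999; Amarasingham et al., 2015).

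We therefore leave the rates free. For an interval $A\subseteq(0,T]$, consider the hypothesis

$$H_A:\quad\text{given some random finite measure }\Lambda,\text{ the restriction of }N\text{ to }A\text{ is Poisson with mean measure }\Lambda .$$

Thus $N$ is a Cox process on $A$. Its rates may be non-stationary, unbounded, mutually dependent and arbitrarily rough. Rejection shows that there is an interaction, within or across streams, that no variation in rates can explain.

Most tests for interaction restrict the rates. Jitter methods hold them constant on short windows (Amarasingham et al., 2012), and time-shift methods use stationarity (Liang et al., 2025). Permutation tests use independent, identically distributed trials (Albert et al., 2015), and their separation rates are bounded, up to constants, by Tchouanti et al. (2024).

It is nonetheless known that $H_A$ can be refuted. A stationary Cox process has $R(f)\succeq0$, and violations of such inequalities are the usual evidence for non-classical light (Clauser, 1974; Mandel, 1979). Tests against arbitrary Poisson means are given by Amarasingham et al. (2006) and Hutter (2022). The closest result to ours is Theorem 5.2 of *When is a Hawkes process a Cox process?* (2026). It provides tests that keep their level under every Cox law and are consistent against any fixed, suitably ergodic, stationary non-Cox law. That theorem does not say how much data is needed.

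Here we determine that amount, including the constant. Put $\phi(x)=x-\log(1+x)$ and $\phi_-(x)=\phi\{\min(x,0)\}$, and define

$$\mathcal I=\frac12\int\operatorname{tr}\phi\{R(f)\}\,df,\qquad \mathcal I_-=\frac12\int\operatorname{tr}\phi_-\{R(f)\}\,df. \tag{1}$$

The first is the Whittle divergence of $S$ from shot noise. The second counts only the eigenvalues below shot noise. Under the conditions of Section 4, the boundary for detecting an episode of length $\ell$ at level $\alpha$ is

$$\ell J\sim\log\{T/(\alpha\ell)\}.$$

For weak or coarse-scale interaction $J=\mathcal I_-$. For rare, precisely timed pairs occurring in two streams at rate $\mu$, $J=\mu\log2$. Attainment needs only conditions on cumulants up to order four, while the lower bounds are proved for the standard model of injected pairs. The tests rest on a finite-sample inequality, with which we begin. All proofs are in the Supplementary Material.

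## 2 Pair products

### 2.1 Formulation

An *e-value* for $H_A$ is a non-negative statistic whose expectation is at most one whenever $H_A$ holds (Vovk and Wang, 2021). By Markov's inequality, rejecting when it reaches $1/\alpha$ gives a test of level $\alpha$.

For a symmetric kernel $K\le1$ and events $x_1,x_2,\ldots$, define the *pair product*

$$\mathcal E_K=\prod_{k<l}\{1-K(x_k,x_l)\}. \tag{2}$$

Call $K$ *copositive* if $\sum_{k,l=1}^nK(x_k,x_l)\ge0$ for every finite sequence of points, repetitions allowed. Non-negative definite kernels are copositive.

**Theorem 1.** *Let $K\le1$ be a bounded, symmetric, measurable kernel on any measurable space. Then $E(\mathcal E_K)\le1$ for every finite Cox process if and only if $K$ is copositive.*

The factors in (2) are dependent and may exceed one. The proof controls them by the first-order conditions for maximizing a polynomial over a simplex, a device associated with Motzkin and Straus (1965).

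### 2.2 The temporally smoothed wavelet periodogram

Let $\psi$ be a bounded, compactly supported wavelet with $\int\psi=0$ and $\|\psi\|=1$, and let $h$ be a bounded, compactly supported probability density. Put $\psi_{a,u}(t)=a^{-1/2}\psi\{(t-u)/a\}$ and $h_\xi(t)=\xi^{-1}h(t/\xi)$. The periodogram of Cohen and Gibberd (2019), with smoothing parameter $\kappa$, is

$$\Omega_{ij}(a,b)=\iint K_0(s,t)\,dN_i(s)\,dN_j(t),\qquad K_0(s,t)=\int h_{\kappa a}(u-b)\psi^*_{a,u}(s)\psi_{a,u}(t)\,du .$$

Its shot noise part is the diagonal matrix $\hat D$ with $\hat D_{ii}=\int K_0(s,s)\,dN_i(s)$. For a fixed $v\in\mathbb C^p$ set

$$K(x,y)=\operatorname{Re}\{v_i^*K_0(s,t)v_j\}. \tag{3}$$

**Corollary 1.** *Let $K_0$ be supported in $A\times A$, and suppose that $\tau=\max_i|v_i|^2\sup h/(\kappa a)<1$. Then $\mathcal E_K$ is an e-value for $H_A$, and under $H_A$,*

$$\operatorname{pr}\Big[v^{\rm H}\{\hat D-\Omega(a,b)\}v\ \ge\ \frac1{2(1-\tau)}\sum_{k\ne l}K(x_k,x_l)^2+2\log\frac1\alpha\Big]\le\alpha .$$

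No minimum scale or minimum number of events is required.

## 3 Multi-wavelet scan

### 3.1 Formulation

To adapt to an unknown spectrum we use piecewise constant kernels. Fix an interval $A$, a width $\Delta$ and an integer $d\ge1$. Starting from its left endpoint, fill $A$ with as many *blocks* of length $d\Delta$ as fit. Each block has $pd$ *cells*, a cell being one stream on one of the $d$ subintervals of width $\Delta$. Let $Y_1,\ldots,Y_n$ be the vectors of cell counts in the blocks.

Let $M$ be a real non-negative definite matrix of order $pd$, and let $\theta>0$. Define

$$K(x,y)=\begin{cases}\theta M_{qq'}&\text{if }x,y\text{ lie in cells }q,q'\text{ of the same block},\\0&\text{otherwise.}\end{cases} \tag{4}$$

If $K\le1$, then $\mathcal E_K$ is an e-value for $H_A$. When each row of $M$ sums to zero within each stream, its eigenvectors with non-zero eigenvalue are wavelets of Haar type, and $Y^{\rm T}MY$ is a multi-wavelet periodogram.

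Strong coherence at coarse scales calls for a second statistic. Take nominal rates $\bar\lambda_i>0$ and $\delta\in(0,1)$. Put $y_q=\bar\lambda_i\Delta$ for a cell $q$ of stream $i$, and let $g\sim\mathcal N(0,\theta M)$. Define

$$F(Y)=\exp(-\theta Y^{\rm T}MY/2)\,1(\text{every cell }q\text{ has count at least }y_q),$$

$$z=\max\Big(E\exp\Big\{-(1-\delta)\sum_qy_q(1-\cos g_q)\Big\},\ \max_q\operatorname{pr}\big[\operatorname{Poisson}\{(1-\delta)y_q\}\ge y_q\big]\Big).$$

**Proposition 1.** *The block product $\prod_{r=1}^n\{\delta+(1-\delta)F(Y_r)/z\}$ is an e-value for $H_A$.*

### 3.2 Combining times and scales

The scan ranges over the following choices.

- The interval is a grid interval $(m2^{-j}T,(m+r)2^{-j}T]\subseteq(0,T]$, with integers $j,m\ge0$ and $r\ge1$.
- The width and amplitude are $\Delta=2^k$ and $\theta=2^{k'}$, with $k,k'\in\mathbb Z$.
- A label $\iota=0,1,\ldots$ enumerates $d$, the rational values of $M$, $\bar\lambda$ and $\delta$, and the choice between pair product and block product.

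A pair product whose kernel exceeds one somewhere is replaced by the constant one. With $\varpi(m)=1/\{(m+1)(m+2)\}$, give each statistic $\mathcal E$ the weight

$$w=\tfrac14\,2^{-j}\varpi(j)\varpi(r)\varpi(|k|)\varpi(|k'|)\varpi(\iota).$$

The weights sum to at most one. The scan *reports* an interval if one of its statistics satisfies $w\mathcal E\ge1/\alpha$. It depends only on $p$, $T$ and $\alpha$. In practice the family would be truncated, which preserves validity. We make no claim about computational efficiency.

## 4 Statistical properties under interaction

### 4.1 Preliminaries

Limits are taken as $T\to\infty$. The dimension $p$, the rates $\lambda_i$ and the function $c$ below are fixed. The level $\alpha$, duration $\ell$, scale $a$ and strength $\epsilon\in(0,1]$ may depend on $T$. We write

$$L=\log\{T/(\alpha\ell)\}$$

and assume throughout this section that $L\to\infty$. This covers a short episode at a fixed level, and also the whole record at a vanishing level.

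**Assumption 1.** On some interval $A$ of length $\ell$, the process $N$ has the law of a stationary process with rates $\lambda_i$ and covariance density

$$\Gamma_{ij}(u)=(\lambda_i\lambda_j)^{1/2}\,\frac\epsilon a\,c^{(T)}_{ij}(u/a),$$

where $c^{(T)}\to c$ in both $L^1$ and $L^2$. Its reduced factorial cumulant measures of orders three and four have total variation $O(\epsilon)$.

Nothing is assumed outside $A$. A Poisson cluster process meets the cumulant condition if the third and fourth factorial moments of its cluster size are $O(\epsilon)$. With a hat denoting the Fourier transform, $R(f)=\epsilon\hat c^{(T)}(af)$. The ratio $\epsilon/a$ compares the excess of close pairs with the number expected by chance.

**Assumption 2.** One of the following holds.

- **(W)** *Weak interaction:* $\epsilon\to0$ and $\epsilon/a\to0$.
- **(C)** *Coarse scale:* $\epsilon=1$, $a\to\infty$, and the eigenvalues of $\hat c$ are bounded away from $-1$.
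- **(S)** *Precise synchrony:* $\epsilon\to0$, $\epsilon/a\to\infty$, $p=2$, $c_{11}=c_{22}=0$, $c_{12}\ge0$ and $\int c_{12}>0$.

In (W) and (C), $\hat c(f)$ has a negative eigenvalue for some $f$, and we put $J=\mathcal I_-$. In (S) we put $J=\mu\log2$, where $\mu=\int\Gamma_{12}$.

In (W) the scale may tend to zero, stay fixed or diverge. The eigenvalue condition holds whenever $c$ is non-zero with zero diagonal, because $\hat c$ then has zero trace.

For lower bounds we use the Gauss–Poisson process (Newman, 1970). This is the superposition of a Poisson process of single events and an independent Poisson process of pairs, the unordered pair $\{x,y\}$ having density $\gamma(x,y)$. It includes the jittered injection model of neuroscience (Tchouanti et al., 2024). Its factorial cumulants above order two vanish, so it satisfies Assumption 1.

**Assumption 3.** The process in Assumption 1 is Gauss–Poisson with $c^{(T)}=c$. The function $c$ is non-negative, continuous and zero outside $(-1,1)$. For some $\beta>0$ and all $i$, $\sum_j(\lambda_j/\lambda_i)^{1/2}\int c_{ij}\le1-\beta$.

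The last condition says that at least a fraction $\beta$ of the events in each stream are single.

### 4.2 Detection boundaries

**Theorem 2.** *For every $T$ and every law of $N$, the probability that the scan reports any interval $A'$ for which $H_{A'}$ is true is at most $\alpha$. Suppose further that Assumptions 1 and 2 hold, that $\log(2+|\log a|+|\log\epsilon|)=o(L)$, and that*

$$\liminf\ell J/L>1 .$$

*Then the scan reports a subinterval of $A$ with probability tending to one.*

**Theorem 3.** *Let the episode satisfy Assumptions 2 and 3, and suppose that*

$$\limsup\ell J/L<1 .$$

*Consider any tests that have level $\alpha$ for all independent Poisson streams with bounded rate functions. Then there is a position for $A$, and an independent Cox process outside $A$, for which their power is at most $\alpha+o(1)$.*

The tests in Theorem 3 may know $\lambda$, $c$, $\epsilon$, $a$ and $\ell$. Under the growth condition of Theorem 2, the scan therefore loses nothing to first order by not knowing them.

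In (S), the theorems say that an episode becomes detectable when its expected number of synchronous pairs reaches $\log_2\{T/(\alpha\ell)\}$. Further precision in the timing does not lower this number.

In (W) and (C), the rates used to prove Theorem 3 are within a factor $1+O\{(\epsilon/a)^{1/2}\}$ of $\lambda$. A test that must tolerate any fixed percentage of variation in the rates thus faces the same boundary as one that tolerates all variation. To measure the cost of this tolerance, we compare with known rates.

**Theorem 4.** *Let Assumptions 2 and 3 hold in regime (W) or (C). Suppose that the null hypothesis is the Poisson process with known constant rates $\lambda$, and that under the alternative $N$ has this law outside $A$, independently of the episode. If $\liminf\ell\mathcal I/L>1$, there are tests of level $\alpha$ with power tending to one uniformly in the position of $A$. If $\limsup\ell\mathcal I/L<1$, any tests of level $\alpha$ have power at most $\alpha+o(1)$ at some position.*

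**Corollary 2.** *Under the conditions of Theorem 4, suppose that the streams form two groups, with $\Gamma_{ij}=0$ whenever $i$ and $j$ are in the same group. Then $\mathcal I/\mathcal I_-\to2$ in (W), and $1<\mathcal I/\mathcal I_-<2$ in (C).*

For two streams that are each Poisson, the quantities in (1) are

$$\mathcal I=-\frac12\int\log\{1-\rho^2(f)\}\,df,\qquad \mathcal I_-=-\frac12\int\big[\rho(f)+\log\{1-\rho(f)\}\big]\,df .$$

We do not obtain a constant outside the three regimes, in particular when $\epsilon/a$ has a finite positive limit. For episodes that are not Gauss–Poisson, Theorem 2 gives only a sufficient duration, since higher-order structure may carry further evidence.

### 4.3 Worked example

The factor of two can be seen with a single wavelet. Take two streams with $\Gamma_{11}=\Gamma_{22}=0$ in regime (W), and let the kernel (3) at scale $a$ be supported within the episode. Write $\bar\rho^2=|E\Omega_{12}|^2/(\lambda_1\lambda_2)$, and suppose that $\bar\rho\asymp\epsilon$ and $\kappa\epsilon^2\to\infty$. Put

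$$1/n_\psi=\iint|K_0|^2,\qquad 1/n'=\Big|\iint K_0^2\Big| .$$

Here $n_\psi\asymp\kappa$ is the number of degrees of freedom of Cohen and Gibberd (2019).

Choose $|v_i|^2=\vartheta/(2\lambda_i)$, with phases such that $v_1^*E(\Omega_{12})v_2<0$. Then $\iint K\gamma=-\vartheta\bar\rho$ and $\iint K^2\lambda\lambda\le\vartheta^2(1/n_\psi+1/n')/2$. With $\vartheta=2\bar\rho/(1/n_\psi+1/n')$, Lemma 2 below gives

$$\log\mathcal E_K\ge\frac{\bar\rho^2\{1+o_p(1)\}}{2(1/n_\psi+1/n')} .$$

For a nearly analytic wavelet, such as the Morlet wavelet, $1/n'$ is negligible and the bound is about $n_\psi\bar\rho^2/2$. The distribution of Goodman (1963), used under stationarity, gives the same coherence a negative log p-value of about $n_\psi\bar\rho^2$. Allowing arbitrary rates thus amounts to halving the degrees of freedom.

## 5 Streams with a dead time

A refractory period violates $H_A$ by itself, so for spike trains it is useful to enlarge the null hypothesis. For $\pi\in(0,1)$, let $H_A^\pi$ state that, on $A$, $N$ is obtained by retaining each event of some finite point process independently with probability $\pi$. Let $\upsilon=-\log(1-\pi)$. Form $N^\pi$ by replacing each event of $N$ with an independent $\operatorname{Poisson}(\upsilon)$ number of copies, conditioned to be positive.

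**Proposition 2.**

*(i) If $N$ satisfies $H_A^\pi$, then $N^\pi$ satisfies $H_A$. All the tests above, applied to $N^\pi$, are therefore valid for $H_A^\pi$.*

*(ii) Suppose that, given their initial states and random functions $\Lambda_i$, the streams are independent on $A$. Suppose also that stream $i$ has conditional intensity $\Lambda_i(t)$, except that it is silent for a time $d_0$ after each of its events. If $\int_{t-d_0}^t\Lambda_i\le m$ for all $i$ and $t$, then $H_A^\pi$ holds for every $\pi>me^{1+m}/(1+me^{1+m})$.*

*(iii) Let $N$ be a fixed stationary process with an integrable covariance density, and with reduced factorial cumulant measures of orders three and four of finite total variation. If some $R(f)$ has an eigenvalue below $-\pi$, then for some kernel (4) the pair product of $N^\pi$ grows exponentially, in probability, with the length of $A$.*

For example, $\pi=0.11$ accommodates a dead time of 2 ms and all rates up to 20 Hz. Some bound is needed, since a dead time combined with unbounded rates can reproduce any sufficiently spaced spike train to arbitrary accuracy. We do not claim that this modified test is optimal.

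## Supplementary Material: Proofs

Integrals over $x=(i,s)$ include a sum over $i$, and $\lambda(x)=\lambda_i$. We abbreviate $\lambda(x)\lambda(y)$ to $\lambda\lambda$. An integral operator and its kernel share one symbol, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

### Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* Let $K$ be copositive and put $W=1-K\ge0$. For non-negative weights $m$ on a fixed finite set, define

$$Z_n(m)=\sum_{x_1,\ldots,x_n}\ \prod_km(x_k)\prod_{k<l}W(x_k,x_l).$$

This polynomial is homogeneous of degree $n$. Let $z_n$ be its maximum over weights of total mass $|m|=1$. Then $z_1=1$. Copositivity gives $Z_2(m)\le1$ for rational weights of mass one, so $z_2\le1$ by continuity.

Let $m$ attain $z_{n+1}$, and put $m_x(y)=W(x,y)m(y)$. By symmetry,

$$Z_{n+1}(m)=\sum_xm(x)Z_n(m_x),\qquad\frac{\partial Z_{n+1}}{\partial m(x)}=(n+1)Z_n(m_x).$$

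At a maximum these derivatives are equal across the support of $m$. Hence $Z_n(m_x)=z_{n+1}$ for every $x$ in the support. Since $\sum_xm(x)|m_x|=Z_2(m)\le1$, some such $x$ has $|m_x|\le1$. For this $x$,

$$z_{n+1}=Z_n(m_x)\le|m_x|^nz_n\le z_n .$$

Thus $z_n\le1$ for all $n$.

Apply this bound to the empirical measure of $r$ independent draws from any distribution, take expectations and let $r\to\infty$. Terms with a repeated index contribute $O(1/r)$. It follows that $E\prod_{k<l\le n}W(X_k,X_l)\le1$ for independent, identically distributed $X_k$. Given $\Lambda$ and their number, the events of a Cox process are such a sample. Therefore $E(\mathcal E_K)\le1$.

Conversely, take the Poisson process with mean measure $t\sum_k\delta_{x_k}$. Configurations of at most two events contribute $1-\frac12t^2\sum_{k,l}K(x_k,x_l)+O(t^3)$ to the expectation, and the others contribute a non-negative amount. Letting $t\to0$ shows that copositivity is necessary. ∎

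*Proof of Corollary 1.* The kernel (3) is non-negative definite and $K(x,x)\le\tau$. Hence $|K|\le\tau$ and Theorem 1 applies. Moreover, $\sum_{k\ne l}K(x_k,x_l)=v^{\rm H}(\Omega-\hat D)v$. Now use $\log(1-x)\ge-x-x^2/\{2(1-\tau)\}$ for $x\le\tau$, followed by Markov's inequality. ∎

*Proof of Proposition 1.* Condition on $\Lambda$. The blocks are independent, so it suffices to show that $EF(Y)\le z$ when $Y$ has independent Poisson entries with arbitrary means $m_q$. If $m_q<(1-\delta)y_q$ for some $q$, the indicator in $F$ gives the bound. Otherwise,

$$EF(Y)\le Ee^{\mathrm ig^{\rm T}Y}=E\exp\Big\{\sum_qm_q(e^{\mathrm ig_q}-1)\Big\}\le E\exp\Big\{-\sum_qm_q(1-\cos g_q)\Big\}\le z,$$

where $g$ is independent of $Y$. ∎

### Lemmas for Theorems 2–4

**Lemma 1.** *Let a stationary process have fixed rates, and reduced factorial cumulant measures of orders two to four with total variation $O(\epsilon)$, where $\epsilon\le1$. Let $F$ be symmetric, and zero unless both times lie in a given interval of length $\ell$ and differ by at most $b$. Put $F_0=\sup|F|$ and $F_1=\sup_x|\int F(x,y)\lambda(y)\,dy|$. Then*

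$$\operatorname{var}\sum_{k\ne l}F(x_k,x_l)=O\big[\ell\{F_0^2(b+\epsilon)+F_1^2\}\big].$$

*Proof.* In terms of the factorial moment measures $\rho_r$, the variance is

$$2\int F(x,y)^2\,d\rho_2+4\int F(x,y)F(x,z)\,d\rho_3+\int F(x,y)F(z,w)\,d(\rho_4-\rho_2\otimes\rho_2).$$

Expand each $\rho_r$ as a sum over partitions of products of factorial cumulant measures. In the last integral only partitions linking $\{x,y\}$ with $\{z,w\}$ remain. Integrate first over any singleton that appears in just one factor $F$. Up to symmetry and a factor $O(\ell)$, the terms are then bounded as follows.

- In the first integral, $x|y$ gives $bF_0^2$ and $xy$ gives $\epsilon F_0^2$.
- In the second, $x|y|z$ gives $F_1^2$, $xy|z$ gives $\epsilon F_0F_1$, $x|yz$ gives $\epsilon bF_0^2$, and $xyz$ gives $\epsilon F_0^2$.
- In the third, $xz|y|w$ gives $\epsilon F_1^2$, $xz|yw$ gives $\epsilon^2bF_0^2$, $xyz|w$ gives $\epsilon F_0F_1$, and $xyzw$ gives $\epsilon F_0^2$.

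Finally, $\epsilon F_0F_1\le\epsilon F_0^2+F_1^2$. ∎

**Lemma 2.** *Let Assumption 1 hold with $\theta=\epsilon/a\to0$ and $V=\ell\epsilon^2/a\to\infty$. Let $K$ be symmetric and supported on pairs in $A$ at distance $O(a)$. Suppose that $\sup|K|=O(\theta)$ and $\int K(x,y)\lambda(y)\,dy=0$ for all $x$. Then*

$$\log\mathcal E_K=-\frac12\iint K\gamma-\frac14\iint K^2\lambda\lambda+o_p(V).$$

*Proof.* Put $F=\log(1-K)=-K-K^2/2+O(|K|^3)$. The mean of $\log\mathcal E_K$ is $\frac12\iint F(\lambda\lambda+\gamma)$. It differs from the two stated terms by $O(\ell a\theta^3+\ell\epsilon\theta^2)=O(\theta V)$. Since $F_0=O(\theta)$ and $F_1=O(a\theta^2)$, Lemma 1 shows that the variance is $O(V)$. ∎

Let $C_B$ be the operator with kernel $c_{ij}(s-t)$ on $L^2(\{1,\ldots,p\}\times(0,B])$, for an integer $B$. Let $\Pi_B$ be the orthogonal projection onto functions that are constant on cells of width $1/B$ and integrate to zero in each stream. The next lemma is a version of Szegő's limit theorem.

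**Lemma 3.** *Let $C_B'$ be self-adjoint with $\|C'_B-C_B\|_2^2=o(B)$ as $B\to\infty$. Suppose that the spectra of all $C'_B$ and $\hat c(f)$ lie in one compact interval. Suppose that $\chi(0)=0$, and that $\chi(x)/x^2$ is bounded and continuous on this interval away from zero. Then*

$$B^{-1}\operatorname{tr}\chi(C'_B)\to\int\operatorname{tr}\chi\{\hat c(f)\}\,df .$$

*The norm condition holds for $C'_B=\Pi_BC_B\Pi_B$.*

*Proof.* For $r\ge2$,

$$B^{-1}\operatorname{tr}C_B^r=\int\operatorname{tr}\{c(u_1)\cdots c(u_{r-1})c(-u_1-\cdots-u_{r-1})\}\,\omega_B(u)\,du,$$

where $0\le\omega_B\le1$ and $\omega_B\to1$ pointwise. As $c\in L^1\cap L^2$, dominated convergence gives the limit $\int\operatorname{tr}\hat c^r$. The operator norms are bounded and $\|C_B\|_2^2=O(B)$, so replacing $C_B$ by $C'_B$ changes the trace by $o(B)$.

Give each eigenvalue $\sigma$ of $C'_B$ the mass $\sigma^2/B$. All moments of this measure converge, so it converges weakly to the corresponding measure for $\hat c$. The limit has no atom at zero. Integrating $\chi(x)/x^2$ proves the first claim.

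For the second, $\|\Pi_BC_B\Pi_B-C_B\|_2\le2\|(I-\Pi_B)C_B\|_2$. Projecting each column of the kernel gives

$$B^{-1}\|(I-\Pi_B)C_B\|_2^2\le\sum_{i,j}\Big\{\sup_{|u|\le1/B}\|c_{ij}(\cdot+u)-c_{ij}\|_{L^2}^2+B^{-1}\|c_{ij}\|_{L^1}^2\Big\}\to0.\qquad∎$$

The last lemma shows that small random changes in the rates can imitate the whole positive part of a covariance.

**Lemma 4.** *Let $\nu$ be a fixed finite diffuse measure. Let $C\ge0$ be a fixed bounded symmetric kernel with $\sup_x\int C(x,y)\nu(dy)<1$, acting on $L^2(\nu)$. Let $P_0$ be the Poisson law with mean measure $a\nu$. Let $P$ be the Gauss–Poisson law with the same mean measure and second factorial cumulant measure $a\epsilon C\,d\nu\,d\nu$. Suppose either that $\epsilon\to0$ and $\epsilon/a\to0$, or that $\epsilon=1$ and $a\to\infty$.*

*(i) The Kullback–Leibler divergence satisfies $\operatorname{KL}(P,P_0)=\frac12\operatorname{tr}\phi(\epsilon C)+o(\epsilon^2)$.*

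*(ii) For each $\eta>0$ there is a uniformly bounded random function $\xi$ such that the Cox law $Q$ directed by $\{1+(\epsilon/a)^{1/2}\xi\}a\nu$ eventually satisfies $\operatorname{KL}(P,Q)\le\frac12\operatorname{tr}\phi_-(\epsilon C)+\eta\epsilon^2$.*

*In both cases the log likelihood ratio has second moment $O(\epsilon^2)$ under $P$.*

*Proof. Step 1: an isometry.* Let $X$ be an isonormal Gaussian process on $L^2(\nu)$. For bounded real $g$ define

$$e(g)=\exp\{X(g)-\|g\|^2/2\},\qquad e_a(g)=\exp\Big(-a^{1/2}\!\int g\,d\nu\Big)\prod_k\{1+a^{-1/2}g(x_k)\}.$$

Both $E\{e(g)e(g')\}$ and $E_{P_0}\{e_a(g)e_a(g')\}$ equal $\exp\langle g,g'\rangle$. The variables $e(g)$ span a dense subspace of the square integrable functionals of $X$. Hence $e(g)\mapsto e_a(g)$ extends to a linear isometry $U$ into $L^2(P_0)$. This is the Wiener–Itô isometry. It maps a Gaussian multiple integral of order $r$ to $a^{-r/2}\mathsf I_r$, where $\mathsf I_r$ is the compensated Poisson multiple integral of the same kernel (Janson, 1997; Last and Penrose, 2018, Chs 12 and 18).

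*Step 2: the densities.* Let $C$ have non-zero eigenvalues $\sigma_m$ and orthonormal eigenfunctions $g_m$. The eigenfunctions are bounded, and Schur's test gives $\sup|\sigma_m|<1$. The Gaussian law with covariance $I+\epsilon C$ has density

$$\mathcal G_{\epsilon C}=\prod_m(1+\epsilon\sigma_m)^{-1/2}\exp\Big\{\frac{\epsilon\sigma_mX(g_m)^2}{2(1+\epsilon\sigma_m)}\Big\},\qquad E\mathcal G_{\epsilon C}^2=\prod_m(1-\epsilon^2\sigma_m^2)^{-1/2}. \tag{5}$$

The generating functional of a Gauss–Poisson process gives

$$E_P\{e_a(g)\}=\exp(\epsilon\langle g,Cg\rangle/2)=E\{\mathcal G_{\epsilon C}\,e(g)\}.$$

Generating functionals determine finite signed measures on configurations. Therefore $\mathcal L_P=dP/dP_0=U\mathcal G_{\epsilon C}$.

Let $\mathcal S$ be a finite set of indices with $\sigma_m>0$, and take

$$\xi=\zeta\sum_{m\in\mathcal S}\sigma_m^{1/2}Z_m1(|Z_m|\le r)\,g_m .$$

Here the $Z_m$ are standard normal, $\zeta$ is Bernoulli with mean $1-\tau\in(0,1)$, and all are independent. The directing measure in (ii) is eventually positive, because $\epsilon/a\to0$. Writing $\mathcal G_\xi=E_\xi\{e(\epsilon^{1/2}\xi)\}$, we have $\mathcal L_Q=dQ/dP_0=U\mathcal G_\xi\ge\tau$. Part (i) is the case where $\mathcal S$ is empty.

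Put $\Phi(y,z)=y\log(y/z)-y+z$, so that $\operatorname{KL}(P,Q)=E_{P_0}\Phi(\mathcal L_P,\mathcal L_Q)$. Since $y\log^2y\le(y-1)^2$,

$$E_P\log^2(\mathcal L_P/\mathcal L_Q)\le\tau^{-1}E(\mathcal G_{\epsilon C}-\mathcal G_\xi)^2=O(\epsilon^2).$$

This is the assertion about second moments.

*Step 3: the case $\epsilon\to0$.* Put $C_\xi(x,y)=E\{\xi(x)\xi(y)\}$. By (5), and by the symmetry and boundedness of $\xi$, the chaos expansions give

$$\mathcal L_P=1+\Delta_P+O(\epsilon^2),\qquad\mathcal L_Q=1+\Delta_Q+O(\epsilon^2),$$

where $\Delta_P=\epsilon\,\mathsf I_2(C)/(2a)$ and $\Delta_Q=\epsilon\,\mathsf I_2(C_\xi)/(2a)$. The remainders are measured in $L^2(P_0)$, and are uniform in $a$ because $U$ is an isometry.

The fourth moment of a Poisson double integral is a sum of integrals over partitions of its eight arguments. No part is a singleton, and no part contains both arguments of one factor (Last and Penrose, 2018, Ch. 12). Such a partition has two, three or four parts, each contributing a factor $O(a)$. Hence

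$$E_{P_0}(\Delta_P^4+\Delta_Q^4)=O\{(\epsilon/a)^4(a^2+a^4)\}=o(\epsilon^2).$$

For fixed $t>0$, the event $\mathcal B=\{|\mathcal L_P-1|+|\mathcal L_Q-1|>t\}$ therefore has probability $o(\epsilon^2)$. By the Cauchy–Schwarz inequality,

$$E_{P_0}\{(\mathcal L_P-\mathcal L_Q)^21_{\mathcal B}\}\le2\{E_{P_0}(\Delta_P-\Delta_Q)^4\,P_0(\mathcal B)\}^{1/2}+O(\epsilon^4)=o(\epsilon^2).$$

On $\mathcal B$ use $0\le\Phi(y,z)\le(y-z)^2/\tau$. Off $\mathcal B$ use $\Phi(y,z)=\{1/2+O(t)\}(y-z)^2$. As $t$ is arbitrary,

$$\operatorname{KL}(P,Q)=\tfrac14\epsilon^2\|C-C_\xi\|_2^2+o(\epsilon^2).$$

Enlarging $\mathcal S$ and $r$, and reducing $\tau$, brings $C_\xi$ arbitrarily close to the positive part of the operator $C$. Since $\phi(x)\sim x^2/2$ as $x\to0$, both (i) and (ii) follow.

*Step 4: the case $\epsilon=1$.* Under $P_0$, as $a\to\infty$,

$$\log e_a(g)=a^{-1/2}\int g\,(dN-a\,d\nu)-\|g\|^2/2+o_p(1).$$

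By the central limit theorem, $(UV_1,UV_2)$ converges in distribution to $(V_1,V_2)$ when $V_1$ and $V_2$ are finite linear combinations of the $e(g)$. Density and the isometry extend this to all square integrable $V_1$ and $V_2$.

For $z\ge\tau$, $\Phi(y,z)$ is at most a constant times $1+y^{3/2}+z$. The densities are bounded in $L^2$, so uniform integrability gives

$$\operatorname{KL}(P,Q)\to E\{\mathcal G_C\log(\mathcal G_C/\mathcal G_\xi)\}=\tfrac12\operatorname{tr}\phi(C)-E(\mathcal G_C\log\mathcal G_\xi).$$

This proves (i). As $r\to\infty$, $\mathcal G_\xi$ converges pointwise to $\tau+(1-\tau)\mathcal G'$, where $\mathcal G'$ is the first product in (5) restricted to $\mathcal S$. Since $\mathcal G_\xi\ge\tau$, Fatou's lemma gives

$$\liminf_{r\to\infty}E(\mathcal G_C\log\mathcal G_\xi)\ge\log(1-\tau)+\tfrac12\sum_{m\in\mathcal S}\phi(\sigma_m).$$

Taking $\mathcal S$ large, $\tau$ small and then $r$ large proves (ii). ∎

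### Proofs of Theorems 2–4 and Corollary 2

Put $\chi(x)=\min(x,0)^2/2$ in regime (W), and $\chi=\phi_-$ in regime (C). Since $\hat c^{(T)}\to\hat c$ uniformly and in $L^2$, in both regimes

$$J\sim\frac{\epsilon^2}{2a}\int\operatorname{tr}\chi\{\hat c(f)\}\,df. \tag{6}$$

The integral is finite, and it is positive because $\hat c$ is continuous.

*Proof of Theorem 2.* The first statement follows from Theorem 1, Proposition 1, Markov's inequality and $\sum w\le1$. For the second, it suffices to show that every subsequence has a further subsequence along which the conclusion holds.

Fix a small $\eta>0$ and choose $j$ with $\eta\ell/4<2^{-j}T\le\eta\ell/2$. Then $A$ contains a grid interval $A'$ with $r\le4/\eta$ and length $\ell'\ge(1-\eta)\ell$. Any statistic on $A'$ with a fixed label and with $|k|+|k'|=O(1+|\log a|+|\log\epsilon|)$ satisfies

$$\log\{1/(\alpha w)\}\le L+o(L).$$

It is therefore enough to find one for which $\log\mathcal E\ge(1-\eta)\ell'J$ with probability tending to one. We drop the primes and note that $\ell J\to\infty$.

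*Regimes (W) and (C).* We may assume that $a$ and $\epsilon$ are powers of two. Indeed, their ratios to the next smaller or equal powers of two converge along a subsequence. These ratios can be absorbed into $c^{(T)}$ and $c$ without changing $\Gamma$ or $J$.

Fix a large power of two $B$, and take $\Delta=a/B$, $d=B^2$ and $\theta=\epsilon/a$. The number of blocks is $n\sim\ell/(Ba)$. Let each row of $M$ sum to zero within each stream, so that the kernel (4) satisfies $\int K(x,y)\lambda(y)\,dy=0$.

Let $G$ be the operator on the rescaled block with kernel $(\lambda_i\lambda_j)^{1/2}M_{qq'}$. Rational matrices $M$ give a dense subset of the non-negative definite operators with $G=\Pi_BG\Pi_B$. Put $C'_B=\Pi_BC_B\Pi_B$, whose spectrum lies in the closed convex hull of the eigenvalues of $\hat c$. Let $(C'_B)_-\succeq0$ be its negative part. Over one block,

$$\iint K\gamma=\epsilon^2\{\operatorname{tr}(GC'_B)+o(1)\},\qquad\iint K^2\lambda\lambda=\epsilon^2\operatorname{tr}G^2,\qquad\int K(x,x)\lambda(x)\,dx=\epsilon\operatorname{tr}G. \tag{7}$$

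In (W), use the pair product. Eventually $K\le1$, and Lemma 2 gives

$$\frac{\log\mathcal E}{n\epsilon^2}=-\tfrac12\operatorname{tr}(GC'_B)-\tfrac14\operatorname{tr}G^2+o_p(1).$$

At $G=(C'_B)_-$ the deterministic part equals $\frac12\operatorname{tr}\chi(C'_B)$.

In (C), use the block product with rational $\bar\lambda_i\in((1-\delta)\lambda_i,\lambda_i)$. The Poisson tail probabilities in the definition of $z$ tend to zero. By bounded convergence, $z$ has a positive limit, which is at most $\det\{I+(1-\delta)^2G\}^{-1/2}$. The logarithm of each factor of the block product is at least

$$\log\frac{1-\delta}z-\frac\theta2Y^{\rm T}MY-\log\Big(\frac1{\delta z}\Big)1(\text{some cell }q\text{ has count below }y_q).$$

A cell count has mean $\lambda_ia/B$ and variance $O(a)$, so the indicator equals one in only $o_p(n)$ blocks. The sum of $\theta Y^{\rm T}MY$ over blocks is $\sum_{k,l}K(x_k,x_l)$. By (7) its mean is $n[\operatorname{tr}\{G(I+C'_B)\}+o(1)]$. Its off-diagonal part has variance $O(n)$ by Lemma 1, and its diagonal part has variance $O(\ell/a^2)$. Thus

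$$\frac{\log\mathcal E}n\ge\log(1-\delta)+\tfrac12\log\det\{I+(1-\delta)^2G\}-\tfrac12\operatorname{tr}\{G(I+C'_B)\}+o_p(1).$$

At $\delta=0$ and $G=(C'_B)_-(I+C'_B)^{-1}$, the deterministic part again equals $\frac12\operatorname{tr}\chi(C'_B)$.

In both regimes, continuity now provides a fixed label for which

$$\log\mathcal E\ge n\epsilon^2\{\tfrac12\operatorname{tr}\chi(C'_B)-1\}$$

with probability tending to one. By Lemma 3 and (6), the right side eventually exceeds $(1-\eta)\ell J$ if $B$ is large enough.

*Regime (S).* Take $\Delta$ within a factor of two of $(a\epsilon)^{1/2}$, so that $a/\Delta\to0$ and $\Delta/\epsilon\to0$. Use the pair product with $d=\theta=1$ and

$$M=t\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

where $t\in(0,1)$ is rational. In the mean of $\log\mathcal E$, the term $\lambda\lambda$ contributes $O(\ell\Delta)$, and $\Gamma_{11}$ and $\Gamma_{22}$ contribute $o(\ell\epsilon)$. The remaining contribution is

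$$n\Delta\log(1+t)\int(1-|u|/\Delta)_+\Gamma_{12}(u)\,du\sim\ell\mu\log(1+t).$$

By Lemma 1 the variance is $O(\ell\epsilon)$. Since $\mu\asymp\epsilon$ and $\ell\mu\to\infty$, we obtain $\log\mathcal E=\ell\mu\{\log(1+t)+o_p(1)\}$. Choosing $t$ close to one completes the proof. ∎

*Proof of Theorem 3.* We construct a Cox law on an interval of length $\ell$. Under both this law and the law of the episode, the events will be the same function of some enlarged data. We show that, for some $\eta>0$, the likelihood ratio $\mathcal R$ of the enlarged data satisfies

$$\operatorname{pr}\{\log\mathcal R>(1-\eta)L\}\to0\quad\text{under the episode.} \tag{8}$$

*Sufficiency of (8).* We use the truncated second moment argument familiar from multiscale testing (compare Dümbgen and Spokoiny, 2001). Take $r=\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$. Under the null, give them independent copies of the Cox law, and put an independent homogeneous Poisson process on the remainder. Under the $m$th alternative, replace the $m$th copy by the episode. The null is a mixture of Poisson laws with bounded rate functions, so a test $\varphi$ in the theorem has $E_0\varphi\le\alpha$.

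Let $\bar{\mathcal R}=r^{-1}\sum_m\mathcal R_m1\{\log\mathcal R_m\le(1-\eta)L\}$. Under the null it has mean at most one and variance at most $e^{(1-\eta)L}/r$. By (8), the average power over the $r$ alternatives is

$$E_0(\varphi\bar{\mathcal R})+o(1)\le\alpha+\{\alpha e^{(1-\eta)L}/r\}^{1/2}+o(1).$$

This is $\alpha+o(1)$, since $\alpha/r\le2e^{-L}$.

*Regimes (W) and (C).* Measure time in units of $a$, and cut the line at the multiples of an integer $B>2$. Rates below are still quoted per original unit of time. Let $m_0(x)$ be the rate, when $\epsilon=1$, of events belonging to pairs that straddle a cut. Put $m_1=m_0+\beta\lambda/2$ within distance one of a cut, and $m_1=0$ elsewhere. Put $m_2=\lambda-m_1$.

Assign to each cut its straddling pairs and, by independent thinning, enough single events to make the total rate $m_1$. Assign all remaining events to the blocks between cuts, where they have rate $m_2$. These components are independent Gauss–Poisson processes, and they form the enlarged data.

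By Assumption 3, single events have rate at least $\beta\lambda/2$ throughout each component, for every $\epsilon\le1$. Each component therefore satisfies Lemma 4. With $m$ equal to $m_1$ or $m_2$, its measure is $\nu(dx)=m(x)\,dx$, and on the pairs assigned to it the kernel is

$$C(x,y)=\frac{(\lambda_i\lambda_j)^{1/2}c_{ij}(s-t)}{m(x)m(y)} .$$

Neither $\nu$ nor $C$ depends on $T$, and $\int C(x,y)\nu(dy)\le1-\beta/2$. For a cut they do not depend on $B$ either. For a block, $C$ is unitarily equivalent to the operator $C'_B$ with kernel $c_{ij}(s-t)[\lambda_i\lambda_j/\{m_2(x)m_2(y)\}]^{1/2}$. This kernel differs from that of $C_B$ only near the endpoints, so $\|C'_B-C_B\|_2=O(1)$.

Under the null, give each cut its Poisson law $P_0$. Give each block the Cox law of Lemma 4(ii), with the tolerance there equal to one. The superposition is Cox, with rates $\lambda[1+O\{(\epsilon/a)^{1/2}\}]$.

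The episode is determined by $n=\lceil\ell/(Ba)\rceil$ blocks and $n+1$ cuts. By Lemma 4, eventually

$$E\log\mathcal R\le n\epsilon^2\{\tfrac12\operatorname{tr}\chi(C'_B)+c_0\},\qquad\operatorname{var}\log\mathcal R=O(n\epsilon^2)=O(L),$$

where $c_0$ does not depend on $B$. For any $\eta>0$, Lemma 3 and (6) bound the mean by $(1+\eta)\ell J+O(1)$ once $B$ is large. For small $\eta$, Chebyshev's inequality gives (8).

*Regime (S).* Fix a small $\tau>0$. Extend the episode to a length $\ell'\in[\ell+1,\ell+2]$ made up of subintervals of width $\Delta=\tau a$. The pairs lying wholly inside form a Poisson process with density $\Gamma_{12}(s-t)$ and total mean $m_P\sim\mu\ell'$. The other events are single, with rates between $\lambda_i-\mu$ and $\lambda_i$.

For subintervals $U$ and $V$, put $m_{UV}=\Delta^2\sup_{s\in U,t\in V}\Gamma_{12}(s-t)$. By uniform continuity of $c$, $\sum m_{UV}\le\{1+\omega(\tau)\}\mu\ell'$, where $\omega(\tau)\to0$ as $\tau\to0$.

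Under the null, give each $(U,V)$ an independent Poisson number of bursts, with mean $m_{UV}/(2\tau^2)$. A burst adds $\tau/\Delta$ to the rate of stream 1 on $U$ and to that of stream 2 on $V$. Bursts producing exactly one event contribute Poisson singles at rate $O(\mu/\tau)=o(1)$. We can therefore add deterministic rates so that the singles have the same law as under the episode. The result is a Cox process whose rate functions are almost surely bounded.

The enlarged data are the singles and the clusters of two or more events. Under the null the clusters form a Poisson process independent of the singles. A burst produces at least two events with probability at most $2\tau^2$, so the clusters have total mean $m_Q\le\sum m_{UV}$. On $U\times V$, clusters with exactly one event in each stream have density

$$\frac{m_{UV}}{2\tau^2}\,\frac{\tau^2e^{-2\tau}}{\Delta^2}\ge\tfrac12e^{-2\tau}\,\Gamma_{12}(s-t).$$

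If $n_P\sim\operatorname{Poisson}(m_P)$ is the number of pairs under the episode, the likelihood ratio for Poisson processes gives

$$\log\mathcal R\le n_P(\log2+2\tau)+m_Q-m_P\le\mu\ell\{\log2+2\tau+\omega(\tau)\}+o_p(L).$$

Taking $\tau$ small proves (8). ∎

*Proof of Theorem 4.* For the lower bound, repeat the argument for (W) and (C) with the law $P_0$ on the blocks as well as the cuts. Lemma 4(i) then replaces $\phi_-$ by $\phi$, and hence $J$ by $\mathcal I$.

For the upper bound, take windows of length $(1-\eta)\ell$ starting at the multiples of $\eta\ell$. There are $O(T/\ell)$ of them, and one lies in $A$. Fill each with $n$ blocks of length $Ba$ separated by gaps of length $a$. Form the product over blocks of the likelihood ratio of the episode to the Poisson law. Under the null its mean is one, so a Bonferroni threshold $L+O(1)$ for its logarithm gives level $\alpha$.

Inside $A$ the blocks are independent, and each satisfies Lemma 4 with an operator unitarily equivalent to $C_B$. The logarithm of the product is therefore $n\{\frac12\operatorname{tr}\phi(\epsilon C_B)+o_p(\epsilon^2)\}$, where $n\sim(1-\eta)\ell/\{(B+1)a\}$. By Lemma 3, if $B$ is large this exceeds $(1-2\eta)\ell\mathcal I$ with probability tending to one. Now take $\eta$ small. ∎

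*Proof of Corollary 2.* Changing the sign of the coordinates in one group conjugates $R(f)$ to $-R(f)$. Its non-zero eigenvalues therefore occur in pairs $\pm\sigma$. For $0<\sigma<1$ we have $0<\phi(\sigma)<\phi(-\sigma)$, and $\phi(\sigma)/\phi(-\sigma)\to1$ as $\sigma\to0$. In (W), $R(f)\to0$ uniformly in $f$. ∎

### Proof of Proposition 2

(i) Given the process before thinning, each of its events contributes an independent $\operatorname{Poisson}(\upsilon)$ number of copies to $N^\pi$, because $e^{-\upsilon}=1-\pi$. Hence $N^\pi$ is Cox.

(ii) It suffices to treat one stream with a deterministic $\Lambda$, which we set to zero outside $A$ and during any initial dead time. The Janossy density of a configuration $\mathbf s$ is

$$j(\mathbf s)=e^{-\int\Lambda}\,H(\mathbf s)\prod_k\zeta(s_k),\qquad\zeta(s)=\Lambda(s)\exp\int_s^{s+d_0}\Lambda,$$

where $H$ is the indicator that all spacings exceed $d_0$. Define

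$$j'(\mathbf s)=\pi^{-|\mathbf s|}\sum_{r\ge0}\frac{(1-1/\pi)^r}{r!}\int_{A^r}j(\mathbf s\cup\mathbf t)\,d\mathbf t .$$

The sum is finite. If $j$ has generating functional $\mathcal P(g)$, then $j'$ has generating functional $\mathcal P(1-1/\pi+g/\pi)$. Thus $j'$ has total mass one, and thinning it gives $j$. It remains to show that $j'\ge0$.

Let $q=(1/\pi-1)\zeta$ at times more than $d_0$ from every point of $\mathbf s$, and let $q=0$ elsewhere. Then $j'(\mathbf s)=\pi^{-|\mathbf s|}j(\mathbf s)Z(\sup A)$, where

$$Z(t)=\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{(-\infty,t]^r}H(\mathbf t)\prod_kq(t_k)\,d\mathbf t=1-\int_{-\infty}^tq(u)Z(u-d_0)\,du .$$

The second equality comes from separating the last point. The assumption on $\pi$ gives $\int_{t-d_0}^tq<1/e$ for all $t$.

We now use a ratio argument of the kind underlying the local lemma (compare Shearer, 1985). Before $A$ we have $Z=1$. Suppose that $t_0$ is the first time at which $Z(t)=Z(t-d_0)/e$. Up to $t_0$, stepping back by multiples of $d_0$ shows that $Z>0$, and the integral equation gives $-(\log Z)'\le eq$ almost everywhere. Integrating over $(t_0-d_0,t_0)$ yields $Z(t_0-d_0)/Z(t_0)<e$, a contradiction. Hence $Z(t)>Z(t-d_0)/e$ for all $t$, and $Z>0$.

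(iii) The process $N^\pi$ is stationary. Its factorial cumulant measures up to order four are finite combinations of those of $N$, placed on diagonals, so Lemma 1 applies with $\epsilon=1$. The number of copies has mean $\upsilon/\pi$ and second factorial moment $\upsilon^2/\pi$. For real $g$, the integral of $g(x)g(y)$ against the second factorial cumulant measure of $N^\pi$ is therefore

$$\mathcal Q(g)=(\upsilon/\pi)^2\int\hat g^{\rm H}D^{1/2}\{R(f)+\pi I\}D^{1/2}\hat g\,df .$$

This form is continuous on $L^2$ and, by assumption, takes negative values. It is thus negative at some compactly supported dyadic step function $g$ with rational values, which after translation is supported in one block. Take $K(x,y)=tg(x)g(y)$ on each block. The mean of $\log\mathcal E_K$ per block is $-t\mathcal Q(g)/2+O(t^2)$, which is positive for small $t>0$. By Lemma 1 the variance is at most proportional to the number of blocks, and the result follows. ∎
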